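# A Probability Logic for Bounded Real Time, Decidable at Almost All Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monadic probability logic of Beauquier, Rabinovich and Slissenko, extended to Probabilistic Timed Automata by Lanotte and Beauquier, quantifies over the steps of a run. We interpret it over a bounded interval of real time, on non-Zeno automata whose delays are either chosen by an adversary or drawn from computable densities. We prove that quantitative model checking is decidable outside a closed null set of threshold vectors. Probabilistic operators may be nested and may contain free set variables, under any alternation of quantifiers. They must be unconditional inequalities, and each threshold parameter must occur with one polarity. Exact thresholds, conditional operators, Zeno behaviour and unbounded time each lead to undecidability. The main tool is that real-valued sentences of weak monadic logic on a bounded real interval, built with suprema and Lebesgue integrals, have computable values.

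## 1 Introduction

Timed automata [1] with probabilistic choices or random delays are a standard model for fault tolerant systems and communication protocols. They are usually verified against temporal logics or automata [2–6]. These formalisms do not quantify over an object that is shared by all runs, such as an inspection schedule fixed before the system starts.

The predicate logic of Beauquier, Rabinovich and Slissenko [7] does. It adds a probabilistic operator to the weak monadic logic of order ($WMLO$). A variable that is free under this operator has the same value on every run. For finite Markov chains, model checking is decidable for almost all thresholds, provided that operators are not nested and have no free set variables. Lanotte and Beauquier [8] allow nesting, free set variables, adversaries and clocks, and treat the thresholds 0 and 1.

Two things are missing from these results. Variables denote step numbers, so formulae cannot quantify over the instants of a timed system. Moreover, set variables and quantitative thresholds are never available together. Over steps this is unavoidable, because $\exists X.\exists P_{>1/2}(\phi(X))$ expresses nonemptiness of a probabilistic automaton, which is undecidable even with a gap [20].

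We show that both features are available on a bounded interval of real time. Quantifiers range over real instants and over finite sets of instants, with no bound on their size or spacing. The systems are non-Zeno Probabilistic Timed Automata with controlled or random delays. They include continuous-time Markov chains and semi-Markov decision processes with computable densities. We obtain three results.

- For sentences with unconditional inequalities, in which each threshold parameter has one polarity, an algorithm establishes either the sentence with its thresholds relaxed by $\delta$, or the failure of the sentence with its thresholds tightened by $\delta$ (Theorem 22). Hence model checking is decidable outside a closed null set of thresholds (Corollary 23). Comparisons of clocks at different instants, undecidable in the setting of [8], are allowed when their constants are treated as thresholds.
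- Exact model checking is undecidable. The relaxed problem also becomes undecidable with conditional operators, with Zeno automata, or with unbounded time (Theorem 24).
- Every closed expression built from $WMLO(<,+1)$ formulae on a bounded real interval by computable Lipschitz functions, suprema and integrals has a computable value (Theorem 18).

Most of the work is in the third result. Enumerating finite sets approximates a supremum from below, and the difficulty is to know when to stop. Inner quantifiers can inspect a set at arbitrarily small scales, so its fine structure cannot simply be averaged out. We simplify a set by many successive rearrangements, and prove that their main errors combine by a maximum rather than a sum (Lemma 12).

Without measure, monadic logic with $<$ and $+1$ is decidable over bounded time [9], and we use the folding of time from that paper. Exact comparisons of sizes make monadic logic undecidable [10]. The closest approximation result we know is that of Colcombet and Daviaud for distance automata [11], which handles a supremum over words of a minimum over runs. From it we take the idea of neglecting light factors at the idempotent nodes of a factorization forest. Relaxed and tightened comparisons appear in [12], for evaluation on a given finite graph, and in [13], for bounded first-order sentences over the reals. Our covering by simple languages follows the pattern of Büchi's complementation proof [14], and Lemma 10 is an energy argument in the style of [15].

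Section 2 introduces weighted words and their descriptions. Section 3 proves that every weighted word has an accurate description of bounded size, and Section 4 applies this to monadic logic. Section 5 treats Probabilistic Timed Automata. Sections 6 and 7 contain an example and a discussion.

## 2 Basic notions

A *weighted word* over a finite alphabet is a sequence $u=(a_1,\lambda_1)\dots(a_n,\lambda_n)$ with real weights $\lambda_i>0$. Its weight is $|u|=\sum_i\lambda_i$, and $\lambda u$ is its copy scaled by $\lambda>0$. A *reweighting* replaces the $\lambda_i$ by other weights $\lambda_i'$, at cost $\sum_i|\lambda_i-\lambda_i'|$. Inserting or deleting a letter costs its weight. We write $e(u,v)$ for the least cost of turning $u$ into $v$ by these operations, and $x_+$ for $\max(x,0)$.

A quantity is *bounded* if it has an upper bound computable from the finite data and rational tolerances in play, independently of the words considered. The descriptions and nets below serve only to prove such bounds. The algorithm never constructs them.

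**Definition 1** *A* distance *is a pseudometric $d$ on weighted words, possibly infinite, such that*
$$d(\lambda u,\lambda v)=\lambda d(u,v),\qquad d(uv,u'v')\le d(u,u')+d(v,v'),$$
*and such that a reweighting moves a word by at most its cost. It is* small *if, for every $\epsilon>0$, the words of weight at most 1 fall into a bounded number of classes of diameter at most $\epsilon$.*

**Definition 2** *A* description *is a letter $a$, or has the form $Cat_\Pi(E_1,\dots,E_n)$ or $Mix_\Pi(E_1,\dots,E_n)$. Here the $E_i$ are descriptions, and $\Pi$ is a nonempty set of vectors of $n$ positive reals with sum 1. The size of a description is its number of nodes. Its language is defined as follows.*

- *$L(a)=\{(a,\lambda)\mid\lambda>0\}$.*
- *A word belongs to $L(Mix_\Pi(E_1,\dots,E_n))$ if it is a product of factors, each carrying a label $i$ and belonging to $L(E_i)$, and the proportions of its weight carried by the labels form a vector of $\Pi$.*
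- *For $Cat_\Pi$, the sequence of labels must in addition be $1,\dots,n$.*

*We say that $E$* describes $u$ within $\epsilon$ *for a distance $d$ if $u\in L(E)$ and $d(u,x)\le\epsilon|u|$ for every $x\in L(E)$ with $|x|=|u|$.*

Every $L(E)$ is closed under scaling. It contains a word with at most $size(E)$ letters, obtained by using each label once. When we describe a factorized word "with exact proportions", $\Pi$ consists of the one vector occurring in that word.

**Lemma 3** *Given $N$ and $\eta>0$, each description $E$ of size at most $N$ has an* $\eta$-rounding *$\bar E$ of the same size with the following properties. The number of roundings is bounded, $L(E)\subseteq L(\bar E)$, and every $x\in L(\bar E)$ has a reweighting in $L(E)$ of the same weight, at cost at most $\eta|x|$.*

**PROOF.** Divide each simplex of proportions into a bounded number of sets of $\ell^1$-diameter at most $\eta/N$. Replace each $\Pi$ by the union of the sets that it meets. Given $x\in L(\bar E)$, descend through its parse and rescale the factors of each label so that the proportions lie in $\Pi$. Each level costs at most $\eta|x|/N$. □

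We use two classical results.

**Theorem 4 (Simon [16])** *Let $h$ be a morphism from nonempty words to a finite semigroup $S$. Every nonempty word has a factorization tree of height at most $9|S|$ whose leaves are letters, and in which each inner node has either two children, or children that all have the same idempotent image.*

**Lemma 5 (Shapley–Folkman [17])** *Let $P_1,\dots,P_k\subseteq\mathbb R^n$. Every point of $\sum_l conv(P_l)$ is a sum of points $z_l\in conv(P_l)$ with $z_l\in P_l$ for all but at most $n$ indices.*

## 3 Describing weighted words

In this section we define distances $d_0\le d_1\le\cdots$. We prove that they detect approximate membership in any description, and that every word has an accurate description of bounded size for each of them.

### 3.1 Packing distances

A *packing* of $u$ is a possibly empty family of disjoint factors of $u$. For a real function $g$ on words, $g^*(u)$ is the maximum of $\sum_x g(x)$ over the packings of $u$. Note that $g^*(uv)\ge g^*(u)+g^*(v)$. Let $top_a(u)$ be the largest weight of a letter $a$ in $u$, or 0 if there is none.

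**Definition 6** *Let $d_0(u,v)$ be the largest of $\big||u|-|v|\big|$ and the numbers $|top_a(u)-top_a(v)|$. Let $\mathcal F_s$ be the set of functions $g$ with $g(\lambda u)=\lambda g(u)$ and $|g(u)-g(v)|\le d_s(u,v)$.*

*Then $d_{s+1}(u,v)$ is the least $\delta\ge d_s(u,v)$ such that, for every $g\in\mathcal F_s$ and every factorization $u=pmq$, there is a factorization $v=p'm'q'$ with*
$$d_s(p,p')+(g^*(m)-g^*(m'))_++d_s(q,q')\le\delta,\tag{1}$$
*and the same holds with $u$ and $v$ exchanged. Factors may be empty.*

**Lemma 7** *Each $d_s$ is a small distance, and $d_s\le e$. Moreover:*

1. *For $g\in\mathcal F_s$ we have $0\le g^*(u)\le|u|$ and $|g^*(u)-g^*(v)|\le d_{s+1}(u,v)$.*
2. *If $u=u_1\dots u_k$, then every $v$ has a factorization $v_1\dots v_k$ with $\sum_l d_s(u_l,v_l)\le3^kd_{s+k}(u,v)$.*

**PROOF.** The first assertion is clear for $d_0$. Assume it for $d_s$. Homogeneity and the triangle inequality pass to $d_{s+1}$. For a single edit operation, keeping the same cuts gives $d_{s+1}\le e$.

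For products it suffices, by symmetry, to prove $d_{s+1}(xu,xv)\le d_{s+1}(u,v)$. This is immediate when both cuts of $xu=pmq$ lie in $x$, or both lie in $u$. Otherwise, an optimal packing of $m$ has at most one member crossing the border of $x$ and $u$. Write it as $yp_1$, where $p_1$ is a prefix of $u$, and take $y,p_1$ empty if there is no such member. Write $u=p_1m_1q$, and answer this factorization by $v=p_1'm_1'q'$. In $xv$, keep the cut and the members inside $x$, use $yp_1'$, and pack $m_1'$ optimally. This satisfies (1).

Since $d_s$ is small, $\mathcal F_s$ has a bounded net: each $g$ is within $\epsilon|\cdot|$ of one of its members $g_i$. Classify a word of weight at most 1 by its $d_s$-class and, for each $i$, by the set of triples (class of $p$, $g_i^*(m)$ rounded to precision $\epsilon$, class of $q$) arising from its factorizations. These classes have $d_{s+1}$-diameter $O(\epsilon)$.

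In item 1, the bounds on $g^*$ follow from $|g(x)|\le|x|$, and the last inequality follows by taking $p,q$ empty. For item 2, take $m$ empty in (1). Then $|m'|\le2\delta$, so $d_s(p,p')+d_s(q,m'q')\le3\delta$. Iterate. □

**Lemma 8** *Given $N$ and $\epsilon>0$, one can compute $r$ and $\eta\in(0,1]$ with the following property. If $E$ has size at most $N$, $|v|=1$ and $d_r(v,L(E))<\eta$, then $e(v,x)\le\epsilon$ for some $x\in L(E)$ of weight 1.*

**PROOF.** We use induction on $N$. If $E$ is a letter $a$, then $top_a(v)>1-2\eta$, and $\eta\le\epsilon/4$ suffices.

Otherwise let $E_1,\dots,E_n$ be the children of $E$, and take $r_0,\eta_0$ for size $N-1$ and tolerance $\epsilon/2$. Put $\Delta_i(x)=d_{r_0}(x,L(E_i))\le|x|$. By scaling, any nonempty word $x$ can be edited into a word of $L(E_i)$ of the same weight, at cost at most $\epsilon|x|/2+2\Delta_i(x)/\eta_0$.

To a packing whose members carry labels in $\{1,\dots,n\}$ we attach a vector of $\mathbb R^{n+1}$. It lists the total weight of each label, followed by $\sum_x\Delta_{label(x)}(x)$. Choose $u\in L(E)$ with $d_r(u,v)<\eta$, and let $\nu$ be its vector of proportions. Put $\zeta=\epsilon\eta_0/8$.

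It suffices to find a labelled packing of $v$ whose vector is within $\zeta$ of $(\nu,0)$ in $\ell^1$. For $Cat$, its labels must be strictly increasing. Indeed, we then edit each member into its language, delete the uncovered letters, and rescale to the proportions $\nu$, inserting a factor for any missing label. The cost is at most $\epsilon/2+2\zeta/\eta_0+2\zeta\le\epsilon$.

Put $\zeta'=\zeta/(4n+4)$. Cut $u$ between its labelled factors into a bounded number $k$ of pieces $u_l$, each of which is either one labelled factor or has weight at most $\zeta'$. For $Cat$, use the $n$ labelled factors. With $r\ge r_0+1+k$, Lemma 7 gives $v=v_1\dots v_k$ such that the numbers $\delta_l=d_{r_0+1}(u_l,v_l)$ have sum at most $3^k\eta$. Let $z_l$ be the vector of the labelled factors of $u_l$.

If $u_l$ is one labelled factor, give its label to $v_l$. The resulting vector is within $2\delta_l$ of $z_l$. For the other $l$, let $P_l$ be the set of vectors of labelled packings of $v_l$. For $t\in[-1,1]^{n+1}$, the function
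$$g_t(x)=\tfrac12\max_i\big(t_i|x|+t_{n+1}\Delta_i(x)\big)$$
belongs to $\mathcal F_{r_0}$. Therefore
$$\max_{z\in P_l}t\cdot z=2g_t^*(v_l)\ge2g_t^*(u_l)-2\delta_l\ge t\cdot z_l-2\delta_l.$$
By convex separation, $z_l$ is within $2\delta_l$ of a point of $conv(P_l)$. Apply Lemma 5 to the sum of these points, and use the empty packing at the at most $n+1$ exceptional indices. The vector obtained differs from $(\nu,0)$ by at most
$$\eta+2\cdot3^k\eta+2(n+1)(\zeta'+3^k\eta).$$
This is at most $\zeta$ for a computable $\eta>0$. □

### 3.2 Flat factorizations

Fix $r\ge1$ and a rational $\theta\in(0,1/2]$. Consider a factorization of a word into nonempty factors, called *cells*. A *segment* is a product of consecutive cells, or a scaled copy of such a product. For a segment $y$, let $\mu(y)$ be the weight of its heaviest cell, and put $err(y)=\theta|y|+\mu(y)$.

**Definition 9** *The factorization is* flat *if for every $g\in\mathcal F_r$ there is $\gamma_g\in[0,1]$ such that $\big|g^*(y)-\gamma_g|y|\big|\le err(y)$ for all segments $y$.*

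**Lemma 10** *There is a bounded number $B$ with the following property. Every word of weight 1 has a factorization tree whose leaves are letters, in which each inner node has at least two children forming a flat factorization, and in which the weighted average depth of the letters is at most $B$.*

**PROOF.** Take a net $g_1,\dots,g_d$ of $\mathcal F_r$ with precision $\theta/2$, and put $\gamma_i(u)=g_i^*(u)/|u|$. Let $u$ have at least two letters. Call a factor $y$ of $u$ *deviant* if $|\gamma_i(y)-\gamma_i(u)|>\theta/2$ for some $i$. Factorize $u$ into letters and deviant factors, using as few cells as possible.

There are at least two cells. By minimality, no product of two or more consecutive cells is deviant. The inequality of Definition 9 is trivial for a single cell, so the factorization is flat. Continue in the same way inside each cell that is not a letter.

Put $\Psi=\sum_i(2\gamma_i-\gamma_i^2)$, which has values in $[0,d]$. Summing over the cells $a$ of $u$ gives
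$$\sum_a|a|\Psi(a)-|u|\Psi(u)=\sum_i(2-2\gamma_i(u))\Big(\sum_ag_i^*(a)-g_i^*(u)\Big)-\sum_{a,i}|a|(\gamma_i(a)-\gamma_i(u))^2.$$
The first sum on the right is at most 0. The second is at least $\theta^2/4$ times the weight of the deviant cells. Summing over the tree shows that the inner nodes have total weight at most $1+4d/\theta^2$. This total is the average depth. □

Fix one flat factorization. A *mosaic* is a word given as a product $Y=y_1\dots y_k$ of its segments, in any order and with any repetitions and scalings. We put $err(Y)=\sum_i err(y_i)$ and $M_s=20^s$.

Let $y^\circ$ be a segment of weight 1 with least $err$. Then $|Z|\,err(y^\circ)\le err(Z)$ for every mosaic $Z$. When $g$ is fixed, we write $\gamma=\gamma_g$ and $\kappa=g(y^\circ)$.

**Lemma 11** *For $s\le r$ and mosaics $Y,Y'$,*
$$d_s(Y,Y')\le\big||Y|-|Y'|\big|+M_s\,(err(Y)+err(Y')).$$
*For $s<r$, $g\in\mathcal F_s$ and every mosaic $Z$,*
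$$\big|g(Z)-\kappa|Z|\big|\le2M_s\,err(Z),\qquad(\kappa-\gamma)|Z|\le err(Z),\tag{2}$$
$$\gamma|Z|-err(Z)\le g^*(Z)\le\gamma|Z|+9M_s\,err(Z).\tag{3}$$

**PROOF.** The first assertion holds for $s=0$, since no letter of $Y$ is heavier than $err(Y)$. Assume it for some $s<r$. Comparing $Z$ with $|Z|y^\circ$ gives the first half of (2). The second follows from $\kappa\le g^*(y^\circ)\le\gamma+err(y^\circ)$. The lower bound in (3) follows from flatness and superadditivity.

For the upper bound, take an optimal packing of $Z=y_1\dots y_k$. A member is *crossing* if it does not lie inside a single $y_i$. Delete the cells that contain an endpoint of a crossing member in their interior. There are at most two in each $y_i$, so the value of the packing changes by at most $2\,err(Z)$.

Each $y_i$ is now reduced to three possibly empty segments $y_i^-,y_i^0,y_i^+$. The crossing members are mosaics made of the $y_i^\pm$, and the other members lie inside the $y_i^0$. Apply (2) to the former and flatness to the $y_i^0$. The total error is at most $(2+2(2M_s+1)+1)\,err(Z)$, which proves (3).

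We now prove the first assertion for $s+1$. By scaling down the heavier mosaic we may assume $|Y|=|Y'|$. Put $\Delta=err(Y)+err(Y')$. Given $Y=pmq$, cut $Y'$ at the same weights, rounded down to cell borders. Deleting incomplete cells turns $p,m,q$ into mosaics, at costs at most $err(Y)$, $2\,err(Y)$ and $err(Y)$. Hence the first and third terms of (1) are each at most $(M_s+2)\Delta$. By (3), the second is at most $(9M_s+2)\Delta$. Their sum is at most $M_{s+1}\Delta$. □

### 3.3 Rearranging blocks

A *block* is a segment $b$ together with a factorization $b=x_1\dots x_k$ into segments, called its *parts*. Its *defect* $\beta(b)$ is the least $\beta\ge0$ such that
$$|x_j|\le\theta\min(|x_1\dots x_j|,\,|x_j\dots x_k|)+\beta\quad\text{for all }j.$$
Let $y$ be a possibly empty prefix or suffix of $b$ made of whole parts, and let $x$ be the adjacent part, if there is one. Then
$$err(y)\le2\theta|y|+\beta(b),\qquad|x|\le2\theta|y|+2\beta(b).\tag{4}$$

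An *arrangement* $W$ is a product of scaled blocks of the fixed flat factorization, and $\beta(W)$ is the sum of their defects. Two arrangements are *equivalent* if the copies of each block have the same total weight in both. They then have the same weight and the same defect.

Put $C=10M_r$ and $\rho_s=4sC\theta$. In the next lemma the same $\rho_s$ occurs in the hypothesis and in the conclusion. This lets us apply the lemma a number of times that depends on $\theta$.

**Lemma 12** *There is a computable $K$, depending only on $r$, with the following property. Let $W=W_1\dots W_k$ and $V=V_1\dots V_k$, where $W_i$ and $V_i$ are equivalent arrangements of weight at most $\sigma$, and $\beta(W)\le\sigma$. Obtain $V'$ from $V$ by replacing each occurrence $x$ of a part by a word $x'$ of the same weight, where*
$$d_s(x,x')\le\rho_s|x|+\xi_x\quad\text{for all }s\le r,$$
*with $\xi_x\ge0$. Put $\xi=\sum_x\xi_x$. Then*
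$$d_s(W,V')\le\rho_s|W|+\xi+K\sigma\quad\text{for all }s\le r.$$

**PROOF.** Write $\beta=\beta(W)$. We first prove, for $s<r$ and $g\in\mathcal F_s$,
$$|g^*(W)-g^*(V')|\le\rho_{s+1}|W|+\xi+2C\beta.\tag{5}$$
Let $S$ be the sum of $g^*(b)$ over the scaled blocks of $W$. It equals the corresponding sum for $V$, and $S\le g^*(W)$.

Take an optimal packing of $V'$. Call a member crossing if it does not lie inside the image of one block. Delete the images of those parts that contain an endpoint of a crossing member in their interior. As in Lemma 11, each block $b$ leaves three segments $y^-,y^0,y^+$, where $y^-$ is a prefix and $y^+$ a suffix of $b$. Let $h$ be the total weight of all the $y^\pm$. By (4), the deleted weight is at most $2\theta h+4\beta$, and the $y^\pm$ have total $err$ at most $2\theta h+2\beta$.

The members inside the image of $y^0$ contribute at most $g^*(y^0)+\rho_{s+1}|y^0|$, plus the $\xi_x$ of its parts. Superadditivity and flatness give
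$$g^*(y^0)\le g^*(b)-\gamma(|y^-|+|y^+|)+err(y^-)+err(y^+).$$
A crossing member is the image of a mosaic $Z$ made of segments $y^\pm$. By (2), it contributes at most $(\kappa+\rho_s)|Z|+2M_s\,err(Z)$, plus the $\xi_x$ of its parts. No part is counted twice, so
$$g^*(V')\le S+\xi+C\beta+\rho_{s+1}(|W|-h)+(\kappa-\gamma+\rho_s+C\theta)h.\tag{6}$$
Since $err(W)\le2\theta|W|+\beta$, inequality (2) gives $(\kappa-\gamma)h\le2\theta h+\beta$. Also $\rho_s+(C+2)\theta\le\rho_{s+1}$. This proves the upper bound on $g^*(V')$ in (5).

For the lower bound there are two cases.

- Suppose $\kappa\le\gamma-C\theta$. Apply the computation of (6) to $W$ itself, with no replacements and hence no terms in $\rho$ or $\xi$. It gives $g^*(W)\le S+C\beta$. Packing each block separately gives $g^*(V')\ge S-\rho_{s+1}|W|-\xi$.
- Suppose $\kappa>\gamma-C\theta$. Use $g^*(V')\ge g(V')\ge g(V)-\rho_s|W|-\xi$. By (2) for $V$ and (3) for $W$,
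$$g^*(W)-g^*(V')\le(C\theta+\rho_s)|W|+11M_s(2\theta|W|+\beta)+\xi.$$

In both cases (5) follows.

We now prove the lemma by induction on $s$, with constants $K_0=1$ and $K_{s+1}=2K_s+2C+4$. Call $W_i$ and the image of $V_i$ the $i$-th *chunks*. For $s=0$, the two words have equal weight, and their letters have weight at most $\sigma$.

For $s+1$, consider a factorization $pmq$ of either word. Its cuts fall inside at most two chunks. In the other word, let $p'$ and $q'$ consist of the chunks corresponding to those contained in $p$ and in $q$, and let $m'$ be the rest. Disregarding the cut chunks costs at most $4\sigma$ in (1). Apply the induction hypothesis to the whole chunks of $p$ and of $q$, and apply (5) to those of $m$. These three ranges are disjoint, so the total is at most $\rho_{s+1}|W|+\xi+K_{s+1}\sigma$. □

### 3.4 Descriptions of bounded size

Put $c=1/(6(2/\theta+3))$. In the next lemma it matters that $c$ does not depend on $\eta$.

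**Lemma 13** *Let $0<\eta\le1/12$. Every nonempty segment $J$ can be cut into blocks such that:*

1. *each block has at most $4/\eta$ parts, and the parts that are single cells carry at least a fraction $c$ of its weight;*
2. *each block has weight at most $\mu(J)/\eta$;*
3. *the sum of the defects is at most $10\eta|J|/c+2\mu(J)$.*

**PROOF.** A cell of a segment $u$ is *big* if its weight is at least $\eta|u|$. Starting from $J$, we repeatedly cut in two any segment whose big cells carry less than a fraction $c$ of its weight. The *price* of a cut in $u$ is $\max_a(|a|-\theta D(a))_+$. Here $a$ ranges over the cells of $u$, and $D(a)$ is the weight between the cut and the far end of $a$.

To choose the cut, lay $u$ out on an interval of length $|u|$. Let $U(a)$ be the set of points within $(1/\theta+1)|a|$ of the cell $a$. Its length is at most $|a|/(6c)$. So the points of the middle third that lie in no $U(a)$ with $a$ big have measure at least $|u|/6$. By averaging, one such point $t$ satisfies
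$$\sum_{a:\,t\in U(a)}|a|\le\frac1{c|u|}\sum_{a\text{ not big}}|a|^2.\tag{7}$$
Cut at the left end of the cell $a_t$ containing $t$. This cell is not big, so both sides have weight at most $3|u|/4$. If $|a|>\theta D(a)$, then either $|a|\le|a_t|$ or $t\in U(a)$. Thus (7) bounds the price.

For a fixed cell $a$, the ratios $|a|/|u|$ contributing to (7) are below $\eta$, and they grow by a factor of at least $4/3$ at each successive cut. Their sum is at most $4\eta$. Hence the total price is at most $4\eta|J|/c$.

The final segments are the blocks. Each contains a big cell, which gives item 2. Make each big cell of a block $b$ a part. Cut each gap between big cells greedily into parts of weight at most $2\eta|b|$, all but the last having weight at least $\eta|b|$. This gives item 1.

The defect of $b$ is at most $2\eta|b|$ plus the prices of its two borders, where an end of $J$ has price $\mu(J)$. Summing gives item 3. □

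**Theorem 14** *Given an alphabet, $r$ and $\epsilon>0$, one can compute $N$ such that every nonempty weighted word is described within $\epsilon$ for $d_r$ by a description of size at most $N$.*

**PROOF.** Choose $\theta$ with $\rho_r\le\epsilon/3$. This fixes $B$ and $c$. Next choose an integer $R\ge6B/(c\epsilon)$. Finally put $K'=4+13K/c$, and choose $\eta\le1/12$ with $RK'\eta\le\epsilon/3$.

Take a word of weight 1 and its tree from Lemma 10. An *item* is a nonempty product of consecutive children of a node. A single child that is not a letter is regarded as the product of its own children. An item is *active* unless it is a letter.

We start from the whole word and perform $R$ rounds. In a round, each active item $y$ is cut as follows.

1. Remove its heaviest cell, then the heaviest cell of each remaining segment, and so on. One of the first $\lceil\eta^{-2}\rceil$ passes removes weight at most $\eta^2|y|$. Stop just before that pass. This leaves a bounded number of removed cells and of segments $J$, with $\sum_J\mu(J)\le\eta^2|y|$.
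2. Cut each $J$ into blocks by Lemma 13. The new items are the removed cells and the parts of these blocks.

At least a fraction $c$ of the weight of $y$ ends in single cells, and so descends one level of the tree. The total weighted descent is at most $B$, and the active weight never increases. Hence after $R$ rounds the active weight is at most $B/(cR)\le\epsilon/6$. Let $act(y)$ be the weight inside $y$ that is still active at that time.

Put $\alpha_t=(R-t)K'\eta$. By downward induction on $t$, we give each item $y$ present after $t$ rounds a description $E(y)$ of bounded size, such that $y\in L(E(y))$ and
$$d_s(y,x)\le\rho_s|y|+2\,act(y)+\alpha_t|y|\tag{8}$$
for all $s\le r$ and all $x\in L(E(y))$ of weight $|y|$. For $t=0$ this proves the theorem.

A letter describes itself. An item still active after $R$ rounds is described by the $Mix$ of its letters, with exact proportions. Then (8) holds because $d_s(y,x)\le2|y|$.

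Now let $y$ be cut in round $t+1$. For a block $b$, let $E(b)$ be the $Cat$ of the descriptions of its parts, with exact proportions. Sort the blocks of each $J$ into a bounded number of classes so that, within a class:

- the $\eta$-roundings $\bar E(b)$ coincide;
- the copies of weight 1 are within $\eta$ of each other for $d_r$;
- each of the ratios $act(b)/|b|$ and $\beta(b)/|b|$ varies by at most $\eta$.

Choose a representative block in each class. Group consecutive blocks of $J$ into at most $1/\eta+1$ chunks, each of weight at most $\eta|J|+\mu(J)/\eta$. Describe a chunk by the $Mix$ of the roundings of the classes occurring in it, with one label per class. Describe $J$ by the $Cat$ of its chunks, and $y$ by the $Cat$ of its segments $J$ and removed cells. Use exact proportions throughout. The size is bounded, and $y$ belongs to the language.

Let $W$ be $J$ with each block replaced by its scaled representative, so that $d_r(J,W)\le\eta|J|$. Let $x$ have weight $|J|$ and belong to the language of the description of $J$. By Lemma 3, a reweighting of cost at most $\eta|J|$ puts each block of $x$ into the language $E(b)$ of its representative. The result is a word $V'$ as in Lemma 12, with
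$$\xi\le2\,act(J)+(2\eta+\alpha_{t+1})|J|,\qquad\sigma=\sigma_J=11\eta|J|/c+2\mu(J)/\eta.$$
Hence
$$d_s(J,x)\le\rho_s|J|+2\,act(J)+(\alpha_{t+1}+4\eta)|J|+K\sigma_J.$$
Since $\sum_J\sigma_J\le13\eta|y|/c$, summing over the segments and the removed cells gives (8). □

## 4 Weak monadic logic with integrals

### 4.1 Terms

Let $T$ be a positive integer. In $WMLO(<,+1)$, variables $t$ range over $[0,T)$ and variables $X$ over its finite subsets. The atomic formulae are $t<t'$, $t'=t+1$ and $t\in X$.

**Definition 15** Terms *are given by the grammar*
$$\tau::=[\phi]\;\Big|\;t\;\Big|\;F(\tau_1,\dots,\tau_n)\;\Big|\;\sup_t\tau\;\Big|\;\sup_X\tau\;\Big|\;\int_0^T\tau\,dt.$$
*Here $[\phi]\in\{0,1\}$ is the truth value of a formula of $WMLO(<,+1)$, and $F$ is a computable Lipschitz function given with a Lipschitz constant.*

Terms are bounded, so products and infima are also available. The existence of the integrals is part of Theorem 18.

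We first consider $T=1$ and set variables only. For finite $X\subseteq[0,1)$, let $\hat X$ be the set of $t\in[0,1)$ such that $X\cap[0,t]$ has odd size. Every finite union of intervals $[a,b)\subseteq[0,1)$ is $\hat X$ for exactly one $X$. The indicators of $\hat X_1,\dots,\hat X_j$ form a step function. We code it by a word of weight 1 over $\Sigma_j=\{0,1\}^j$, which is unique up to splitting letters.

*Simple terms* are built by Lipschitz functions and $\sup_X$ from two kinds of atoms. One is the measure $m(X)$ of $\hat X$. The other is the indicator of a regular property of the letter sequence that is invariant under splitting letters. Inclusion of sets, being a singleton, the order of singletons, and membership of a singleton in $\hat X$ are such properties.

### 4.2 Refinements

In this subsection, words over $\Sigma_j$ are nonempty but may have letters of weight zero. A *refinement* of such a word replaces each letter $(a,\lambda)$ by a nonempty word of weight $\lambda$ over the two letters $a0,a1\in\Sigma_{j+1}$.

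Fix a closed simple term. Name its variables $X_1,\dots,X_k$ according to nesting depth. Let $h$ be a morphism from $\Sigma_k^+$ to a finite semigroup recognizing all its regular atoms.

If $h(u)=h(v)$, let $D_k(u,v)$ be the $\ell^1$-distance between the vectors of total weights of the letters in $u$ and in $v$. Otherwise let it be $\infty$. For $j<k$, let $D_j(u,v)$ be the Hausdorff distance, for $D_{j+1}$, between the sets of refinements of $u$ and of $v$.

**Lemma 16** *Each $D_j$ is a small distance. The relation $D_j(u,v)<\infty$ is a congruence of bounded index that ignores weights. If $u$ and $v$ are congruent, then $D_j(u,v)\le|u|+|v|$.*

**PROOF.** All of this is clear for $j=k$, and we proceed downwards. Refinements commute with scaling, and the refinements of $uv$ are the products of those of $u$ and of $v$. A reweighting can be carried over to any refinement at the same cost. So $D_j$ is a distance. It is small because a set is determined, up to $\epsilon$, by the classes of diameter $\epsilon$ that it meets.

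If the refinements of $u$ and of $v$ meet the same congruence classes, then $D_j(u,v)\le|u|+|v|$. Otherwise the distance is infinite. □

A *family* over $\Sigma_j$ is a finite alphabet $G$ with a word $[a]$ of weight 1 over $\Sigma_j$ for each $a\in G$. Words $w$ over $G$ have positive weights, as in Section 2. We obtain $[w]$ by replacing each $(a,\lambda)$ with $\lambda[a]$.

The family is *bordered* if there is a word $z$ of weight zero, whose congruence class is idempotent, such that each $[a]$ has the form $zxz$ with $x$ congruent to $z$. For nonempty words over a bordered family,
$$D_j([w],[w'])\le e(w,w').\tag{9}$$
Indeed, $D_j(\lambda[a],z)\le\lambda$ and $D_j(zz,z)=0$. So each edit of $w$ moves $z[w]$ by at most its cost, and $z[w]$ is at distance zero from $[w]$ for nonempty $w$.

**Proposition 17** *Let $j\le k$, $n\ge1$ and $\epsilon>0$. Consider families over $\Sigma_j$ with at most $n$ letters.*

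*(a) One can compute $r\ge1$ and $\eta>0$ such that, for every bordered family and all $w,w'$ of weight 1, $d_r(w,w')<\eta$ implies $D_j([w],[w'])\le\epsilon$.*

*(b) One can compute $N$ such that, for every family, every nonempty word is described within $\epsilon$ for the distance $D_j([\cdot],[\cdot])$ by a description of size at most $N$.*

**PROOF.** Statement (a) holds for $j=k$. Indeed, $top_a^*(w)$ is the total weight of $a$ in $w$, so $D_k([w],[w'])\le n\,d_1(w,w')$. We prove two implications.

*From (b) at level $j+1$ to (a) at level $j$.* For each $a\in G$, choose a bounded $\epsilon/4$-net among the refinements of $[a]$. These nets form a family $G'$ with a projection $\pi:G'\to G$. Take $N$ from (b) for $G'$ and $\epsilon/4$. Then take $r,\eta$ from Lemma 8 for $N$ and $\epsilon/4$.

A refinement $U$ of $[w]$ is within $\epsilon/4$ of some $[v]$ with $\pi v=w$. Let $E$ describe $v$ within $\epsilon/4$. Then $w\in L(\pi E)$, where $\pi E$ is obtained by projecting the leaves. By Lemma 8 there is $w''\in L(\pi E)$ of weight 1 with $e(w',w'')\le\epsilon/4$.

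Following its parse, lift $w''$ to a word $v''\in L(E)$. Then $[v'']$ refines $[w'']$ and is within $\epsilon/2$ of $U$. By (9), some refinement of $[w']$ is within $\epsilon$ of $U$. The same argument applies with $w$ and $w'$ exchanged.

*From (a) to (b) at level $j$.* We write $D$ for $D_j$ and identify words over $G$ with their images. Apply Theorem 4 to the congruence of Lemma 16. We use induction on the height of the tree, for all tolerances at once. Letters describe themselves.

Let $w=u_1\dots u_m$ be an inner node. Put $Q=\lceil18/\epsilon\rceil$ and $\delta=1/Q$, and describe each child within $\delta$. A product of a bounded number of children is then described within $\delta$ by a $Cat$ with exact proportions. This settles the case $m\le3Q$.

If $m>3Q$, all the children lie in one idempotent class. Let $z$ be a word of weight zero in this class. For some residue modulo $Q$, the children with that index have total weight at most $\delta|w|$. Cutting before each of them gives
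$$w=y\,x_1\dots x_l\,y'.$$
Each factor has at most $Q$ children, and $y$ is omitted if it is empty.

Put $f(x)=D(x,zx)$. This function is 2-Lipschitz on the class of $z$. If $x$ begins with the child $u_i$, then $f(x)\le2|u_i|$ by Lemma 16. Hence
$$f(y')+\sum_if(x_i)\le2\delta|w|.\tag{10}$$

Sort the $x_i$ into a bounded number $n'$ of classes. In a class, their descriptions have the same $\delta$-rounding, and their copies of weight 1 are within $\delta$ of each other. For a class $a$, let $\bar E_a$ be that rounding and let $x_a$ be a representative scaled to weight 1. The words $[a]=zx_az$ form a bordered family. Let $\hat w$ be the word over this family that records the classes and weights of $x_1,\dots,x_l$.

Take $r,\eta$ from (a) for $n'$ and $\delta$. By Theorem 14, a description $F$ of bounded size describes $\hat w$ within $\min(\eta/2,\delta/n')$ for $d_r$. Substitute $\bar E_a$ for each leaf $a$ of $F$. Let $E$ be the $Cat$, with exact proportions, of the description of $y$, this description, and the description of $y'$. Then $E$ has bounded size and $w\in L(E)$.

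Take $v\in L(E)$ of weight $|w|$. Its middle factor arises by substitution from some $\hat v\in L(F)$. By Lemma 3, we can replace its outer factors by $y,y'$, and its substituted factors by scaled representatives, at total cost at most $2\delta|w|$.

Now insert $z$ before each representative and before $y'$. The result is at distance zero from $y[\hat v]y'$. The insertions cost at most
$$f(y')+\sum_a top_a^*(\hat v)f(x_a)\le f(y')+\sum_a top_a^*(\hat w)f(x_a)+2\delta|w|\le6\delta|w|.$$
The first inequality uses $f(x_a)\le2$ and $d_1(\hat v,\hat w)\le\delta|w|/n'$. The second uses (10) and the Lipschitz bound on $f$.

Finally, (a) gives $D([\hat v],[\hat w])\le\delta|w|$. So every such $v$, including $w$, is within $9\delta|w|$ of $y[\hat w]y'$. Thus $E$ describes $w$ within $18\delta\le\epsilon$. □

### 4.3 Computing the value of a term

Fix the values of the set variables. A *region* of the first-order variables is determined by their integer parts and by the comparisons of their fractional parts with each other, with 0, and with the fractional parts of the points of the sets.

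**Theorem 18** *Every term is well defined and continuous on each region. Given $T$, a closed term and a rational $\epsilon>0$, one can compute a rational within $\epsilon$ of the value of the term.*

**PROOF.** We begin with a closed simple term. Evaluate its subterms at depth $j$ on all words of weight 1 over $\Sigma_j$, reading $\sup_{X_{j+1}}$ as the supremum over refinements. The values of atoms do not change under refinement. Hence, by induction, each subterm is Lipschitz for $D_j$ with a computable constant $\Lambda$.

On words with positive weights this evaluation is the intended one. Indeed, refinements with positive weights code exactly the choices of $X_{j+1}$, and the other refinements are limits of these under reweighting.

Apply Proposition 17(b) to the family of the two one-letter words $a0,a1$. A description of size $N$ contains a word of at most $N$ letters. So each positive refinement of $(a,\lambda)$ is within $\epsilon\lambda$ of a refinement with at most $N$ letters. Up to an error $\Lambda\epsilon$, a supremum may therefore be restricted to refinements that split each letter into at most $N$ letters. By the Lipschitz bound, their weights may be taken from a finite rational grid. Recursion on the term now computes its value to any precision.

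Next we approximate arbitrary terms by simple ones, uniformly in their variables. As in [9], code a finite subset of $[0,T)$ by $T$ subsets of $[0,1)$. Code a point by its integer part $i$ and a singleton $X\subseteq[0,1)$, and treat integer parts by a finite case distinction. The point then has value $i+1-m(X)$. Suprema are restricted to singletons by subtracting a large constant when $X$ is not a singleton. Each $[\phi]$ becomes a simple term, by means of $1-x$, $\max$ and $\sup$.

Within a region the coding word is only reweighted, so simple terms are continuous there. All the constructions of Definition 15 preserve effective uniform approximation. It remains to approximate $\int_0^1f(t)\,dt$ for a simple term $f$, which we may assume to have values in $[0,1]$. For $1\le i\le n$, consider the simple term
$$I_i=\sup_Z\Big(m(Z)-n\sup_t\,[t\in\hat Z]\,(i/n-f(t))_+\Big).$$
For fixed values of its other variables, $f$ has finitely many discontinuities. So $\{f>i/n\}$ is approximated from inside by sets $\hat Z$. On the other hand, if $\hat Z$ contains a point with $f\le(i-1)/n$, the expression in parentheses is at most 0. Therefore
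$$Leb\{f>i/n\}\le I_i\le Leb\{f>(i-1)/n\}.$$
It follows that $\frac1n\sum_iI_i$ is within $1/n$ of the integral. Continuity on regions passes to uniform limits. □

## 5 Probabilistic Timed Automata

### 5.1 The model and the logic

We take the automata of [8] and also allow random delays, in the spirit of [4] and [18].

**Definition 19** *A* Probabilistic Timed Automaton *$\mathcal M$ has finitely many states, symbols, clocks and transitions $(q,a,q')$. States are labelled by atomic propositions, and one state is initial. Each transition has a rational probability, a set of clocks to reset, and a guard. A guard is a Boolean combination of comparisons of clocks, or of their differences, with integers.*

*A pair $(q,a)$ is* available *if it has a transition, and the probabilities of its transitions then sum to 1. Every state has an available pair. Each available pair is either* free *or carries a probability density $f_{q,a}$ on $[0,\infty)$. Densities are* computable*: an algorithm approximates them in $L^1$, on any bounded interval, by continuous piecewise linear functions with rational data.*

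A run starts at time 0 with all clocks at zero. An *adversary* is a Borel function of the history. It chooses an available pair $(q,a)$ and, if the pair is free, a nonnegative delay. Otherwise the delay is drawn from $f_{q,a}$. After the delay a transition is drawn. If its guard holds, it is taken. If not, the run enters an unlabelled trap state and makes no further step. The state and the clock values at instant $t$ are those after all steps made up to and including $t$.

We call $\mathcal M$ *non-Zeno on $[0,T)$* if the probability of more than $N$ steps before $T$ tends to 0 as $N\to\infty$, uniformly over adversaries. This holds, for example, if every cycle of transitions contains a random delay. Indeed, there is $\delta>0$ such that each random delay exceeds $\delta$ with probability at least $1/2$, whatever the history. Runs with infinitely many steps before $T$ are ignored.

**Definition 20** *The formulae of real-time $PMLO$ on $[0,T)$ are built with $\neg$, $\vee$, $\exists t$, $\exists X$ and the operators $\exists P_{\bowtie p}(\phi)$ from the atoms*
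$$t<t',\quad t'=t+1,\quad t\in X,\quad B(t),\quad x_t\sim n,\quad x_t-y_t\sim n,\quad x_t-y_{t'}\bowtie p.$$
*Here $B$ is an atomic proposition, $x_t$ is the value of clock $x$ at instant $t$, $n$ is an integer, and $\sim$ is any comparison. Moreover $\bowtie\,\in\{<,\le,\ge,>\}$, and $p$ is a real* threshold parameter*.*

*Formulae are evaluated on a run and a valuation $v$. The formula $\exists P_{\bowtie p}(\phi)$ holds if, for some adversary, the probability of the runs satisfying $\phi$ under $v$ is $\bowtie p$. A* sentence *has no free variables, and its state and clock atoms all lie under probabilistic operators.*

Probability means outer probability, so no measurability assumption on nested formulae is needed.

A position in a formula is *negative* if it lies under an odd number of connectives of the forms $\neg$, $\exists P_{<p}$ and $\exists P_{\le p}$, and *positive* otherwise. An occurrence of $p$ has *polarity* $+1$ if it is an upper bound in a positive position or a lower bound in a negative position. Otherwise it has polarity $-1$.

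We require all occurrences of a parameter to have the same polarity. This is automatic when each occurrence has its own parameter. Let $\bar\sigma$ be the vector of polarities, and let $\phi_{\bar p}$ be $\phi$ with parameter values $\bar p$. Moving any parameter in the direction of its polarity weakens the formula.

### 5.2 Decidability

A *path* is a finite sequence of consecutive transitions from the initial state, possibly followed by a move to the trap. Fix $N$ and $b\in\{0,1\}$. Suppose that each path $\pi$ of length $n\le N$ has a term $\tau_\pi(s_1,\dots,s_n,v)$ with values in $[0,1]$. A run whose steps before $T$ follow $\pi$ at instants $s_1\le\dots\le s_n$ receives the *payoff* $\tau_\pi(\bar s,v)$. A run with more than $N$ steps before $T$ receives $b$.

**Lemma 21** *The supremum and the infimum over adversaries of the expected payoff can be effectively approximated by terms, uniformly in $v$.*

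**PROOF.** We treat the supremum; the infimum is symmetric. Put $s_0=0$. Along a fixed path, the value of a clock at the next step instant $s$ is $s-s_i$ for a known index $i$. So each guard is a formula of $WMLO(<,+1)$ in $\bar s,s$.

Put $V_\pi=b$ for paths of length $N+1$, and $V_\pi=\tau_\pi$ for shorter paths ending in the trap. Let $\pi$ be any other path, of length $n$ and ending in $q$. For an available pair $(q,a)$, put
$$Q_a(s)=\sum_{e=(q,a,q')}prob(e)\Big([guard(e)]\,V_{\pi e}(\bar s,s,v)+[\neg guard(e)]\,V_{\pi\,trap}(\bar s,s,v)\Big).$$
Let $V_\pi$ be the maximum over $a$ of
$$\max\Big(\tau_\pi,\ \sup_{s_n\le s<T}Q_a(s)\Big)\qquad\text{or}\qquad\tau_\pi+\int_{s_n}^Tf_{q,a}(s-s_n)\,(Q_a(s)-\tau_\pi)\,ds,$$
according to whether $(q,a)$ is free or has a density. Replacing the densities by their approximations shows that each $V_\pi$ is an effective uniform limit of terms. In particular, it is continuous on regions and hence Borel in $\bar s$.

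By backward induction, no adversary obtains more than $V_\pi$ after $\pi$. Conversely, by continuity on regions, the supremum over $s$ may be restricted to the rationals and to the integer translates of the $s_i$ and of the points in $v$. These candidates form a countable list of Borel functions of the history. Add the choice of waiting until $T$. Taking the first $\eta$-optimal choice at every step defines a Borel adversary that loses at most $(N+1)\eta$. So the value of the empty path is the required supremum. □

**Theorem 22** *There is an algorithm with the following input: $T$, an automaton $\mathcal M$ that is non-Zeno on $[0,T)$, a sentence $\phi$ whose parameters have polarities $\bar\sigma$, a rational vector $\bar p$, and a rational $\delta>0$. It terminates and returns one of the statements*
$$\mathcal M\models\phi_{\bar p+\delta\bar\sigma},\qquad\mathcal M\not\models\phi_{\bar p-\delta\bar\sigma},$$
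*and the statement returned is true.*

**PROOF.** Apply Lemma 21 with all $\tau_\pi=0$ and $b=1$. By Theorem 18 we can then approximate the largest probability of more than $N$ steps before $T$. Since $\mathcal M$ is non-Zeno, we find an $N$ for which it is below $\delta/8$.

For a subformula $\psi$, let $\psi^+$ and $\psi^-$ be obtained by moving each threshold by $\delta$ from its value in $\bar p$, in the direction that weakens or strengthens $\psi$, respectively. For each path $\pi$ of length at most $N$ we construct a term $\tau_{\psi,\pi}$ with values in $[0,1]$. On every run whose steps before $T$ follow $\pi$, and for every valuation, it will satisfy
$$\psi^-\text{ holds}\ \Rightarrow\ \tau_{\psi,\pi}=1,\qquad\tau_{\psi,\pi}>0\ \Rightarrow\ \psi^+\text{ holds}.\tag{11}$$

An atom without a threshold is a formula of $WMLO(<,+1)$ in its variables and the step instants, and we take its truth value. For $\neg$, $\vee$ and $\exists$ we use $1-x$, $\max$ and $\sup$. These preserve (11).

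Put $ramp(x)=\min(1,2x_+/\delta)$. The difference $x_t-y_{t'}$ is a term, by a case distinction on the positions of $t,t'$ among the step instants. For its threshold atom we use $ramp(x_t-y_{t'}-p)$ if $p$ is a lower bound, and $ramp(p-x_t+y_{t'})$ if it is an upper bound.

Finally let $\psi=\exists P_{\bowtie p}(\chi)$. Use the terms $\tau_{\chi,\pi}$ as payoffs, with $b=0$. By (11), the expected payoff $E^A$ of every adversary $A$ satisfies
$$P^A(\chi^-)-\delta/8\le E^A\le P^A(\chi^+).$$

- If $\bowtie$ is $>$ or $\ge$, take a term $V$ within $\delta/8$ of $\sup_AE^A$, and use $ramp(V-p)$. If $\psi^-$ holds, then $V\ge p+3\delta/4$. If $V>p$, then $P^A(\chi^+)>p-\delta$ for some $A$, so $\psi^+$ holds.
- If $\bowtie$ is $<$ or $\le$, take $V$ within $\delta/8$ of $\inf_AE^A$, and use $ramp(p-V)$. If $\psi^-$ holds, then $P^A(\chi^+)\le p-\delta$ for some $A$, so $V\le p-7\delta/8$. If $V<p$, then $P^A(\chi^-)<p+\delta$ for some $A$, so $\psi^+$ holds.

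For the sentence $\phi$ we obtain a closed term that does not depend on $\pi$. Compute its value within $1/3$ by Theorem 18. If the result is at least $1/2$, the value is positive and $\phi^+$ holds. Otherwise the value is below 1 and $\phi^-$ fails. □

**Corollary 23** *Under the hypotheses of Theorem 22, let $\phi$ have $m$ parameters, and let $S=\{\bar p\in\mathbb R^m\mid\mathcal M\models\phi_{\bar p}\}$.*

1. *Given a rational cube in $\mathbb R^m$ and $\epsilon>0$, one can divide it into equal smaller cubes and, for all but a fraction $\epsilon$ of them, compute a truth value of $\phi$ that is valid throughout that cube.*
2. *The boundary of $S$ is a closed null set. An algorithm decides $\mathcal M\models\phi_{\bar p}$ for every rational $\bar p$ outside it, and never gives a wrong answer.*

**PROOF.** Divide the cube into $n^m$ cubes of side $\delta$. Consider one with opposite corners $\bar p$ and $\bar p+\delta\bar\sigma$. A positive answer of Theorem 22 at $\bar p-\delta\bar\sigma$ shows that it lies in $S$. A negative answer at $\bar p+2\delta\bar\sigma$ shows that it is disjoint from $S$.

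If neither answer is obtained, then $\bar p-2\delta\bar\sigma\notin S$ and $\bar p+3\delta\bar\sigma\in S$. By monotonicity, this happens for at most five cubes on each diagonal in direction $\bar\sigma$. There are at most $mn^{m-1}$ diagonals, so the undecided fraction is at most $5m/n$. This proves item 1 and shows that the boundary is null.

For item 2, apply Theorem 22 at $\bar p-\delta\bar\sigma$ and at $\bar p+\delta\bar\sigma$, for $\delta=1,1/2,1/4,\dots$. Stop when an answer concerns $\phi_{\bar p}$ itself. This happens whenever $\bar p$ is interior to $S$ or to its complement. □

### 5.3 Undecidability

We use two known facts. Satisfiability of first-order sentences over *data words*, that is, finite coloured linear orders with an equivalence relation, is undecidable [19]. Also, no algorithm distinguishes probabilistic finite automata that accept some word with probability above $3/4$ from those that accept every word with probability at most $1/4$ [20].

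**Theorem 24**

1. *It is undecidable whether $\mathcal M\models\phi_{\bar p}$, even for a fixed non-Zeno $\mathcal M$, with $T=1$ and all thresholds equal to $1/2$.*
2. *Theorem 22 fails if the conditional operators $\exists P_{\bowtie p}(\phi_1|\phi_2)$ of [8] are allowed.*
3. *Theorem 22 fails without the non-Zeno hypothesis. It also fails on $[0,\infty)$, even for automata that are non-Zeno on every bounded interval.*

**PROOF.** For items 1 and 2, let $\mathcal M$ make one step at a uniform instant $s\in[0,1)$, toss a fair coin at that step, and then wait for a uniform delay in $[1,2]$. We code the positions of a data word by the intervals between consecutive points of a set $X$, and their colours by subsets of $X$.

1. For intervals $I,J$, the event "heads and $s\in I$, or tails and $s\notin J$" has probability $(1+|I|-|J|)/2$. So two operators with threshold $1/2$ express $|I|=|J|$. Every equivalence relation on the positions arises as equality of lengths. Hence satisfiability over data words reduces to model checking.

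2. For distinct intervals, the probability of $s\in I$ given $s\in I\cup J$ is $R(I,J)=|I|/(|I|+|J|)$. Call $I,J$ *near* if both $R(I,J)$ and $R(J,I)$ are at least $1/3$. Call them *far* if one of these is at most $1/6$. Take a first-order sentence, including the axioms of equivalence, in negation normal form. Replace "equivalent" by "equal or near", and "not equivalent" by "distinct and far". Quantify the coding sets existentially, and take $\delta=1/20$.

   If the sentence has a model, give its equivalence classes lengths proportional to distinct powers of 10. The strengthened formula then holds. Conversely, the weakened relations near and far remain disjoint. So if the weakened formula holds, "equal or near" defines a model. Either answer in Theorem 22 would thus decide satisfiability.

3. This is the standard simulation of a probabilistic automaton, say with states $Q$ and alphabet $\Gamma$. At each step, $\mathcal M$ draws a function $Q\times\Gamma\to Q$ according to the transition probabilities. Its labels show this function and the parity of the step number. Delays are free, and each step resets a clock $x$. The guard is $x>0$ for the first assertion, and $x=1$ for the second.

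   Disjoint finite sets $X_a$, for $a\in\Gamma$, spell a word. Let $\psi$ say that the steps up to the last point of $\bigcup_aX_a$ occur exactly at its points, that none enters the trap, and that the functions drawn lead to acceptance of this word. Under any adversary, the probability of $\psi$ is at most the acceptance probability of the word. Equality is attained for suitable points and a suitable adversary. Now use $\exists(X_a)_a.\exists P_{>1/2}(\psi)$ with $\delta=1/8$. □

## 6 An example

Consider a replicated service, as in [8], with random times to failure, recovery and completion of requests. The adversary chooses the primary replica and the load. Assume that every cycle contains a random delay. The proposition $down$ holds during an outage, and $busy$ holds while a request is being served.

An external monitor sends probes during $[0,T)$. It cannot observe the system in advance, so its schedule is a finite set $X$ shared by all runs. Some probes may be lost, but never two consecutive ones. The following properties are expressible without probabilistic operators.

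- $lost(Y,X)$: the set $Y$ is contained in $X$ and has no two consecutive points of $X$.
- $miss(X,Y)$: some maximal interval of $down$ contains no point of $X\setminus Y$.
- $disturb(X)$: some maximal interval of $busy$ contains three points of $X$.

Consider the sentence
$$\exists X.\Big(\neg\exists P_{>p_1}(disturb(X))\ \wedge\ \forall Y.\big(lost(Y,X)\Rightarrow\neg\exists P_{>p_2}(miss(X,Y))\big)\Big).$$
It says that one schedule keeps the probability of disturbance at most $p_1$, and the probability of a missed outage at most $p_2$, for every adversary and every admissible pattern of losses. The number of probes is not bounded. Corollary 23 determines the feasible pairs $(p_1,p_2)\in[0,1]^2$ up to a set of arbitrarily small area.

## 7 Discussion

On a bounded real interval, and for non-Zeno automata, the monadic probability logic with unconditional inequalities is decidable at almost all thresholds, provided that each parameter has one polarity. Nesting and free set variables need no restriction. In [7] and [8], free set variables are excluded from quantitative operators, and the logics of [2–6] have no quantification over sets shared by all runs.

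Corollary 23 does not contain the qualitative results of [8]. Those concern unboundedly many steps, and the thresholds 0 and 1 may belong to our exceptional set.

We have made no attempt to obtain a practical algorithm. The logic contains $WMLO$, so no elementary complexity bound is possible in general. It would be useful to find fragments, such as the one in Section 6, with moderate bounds on the sets that must be examined. We also leave open whether Theorem 18 extends from finite sets to closed sets of reals.

## References

[1] R. Alur, D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

[2] R. Alur, C. Courcoubetis, D. Dill. Model-checking for probabilistic real-time systems. *ICALP*, 1991.

[3] M. Kwiatkowska, G. Norman, R. Segala, J. Sproston. Automatic verification of real-time systems with discrete probability distributions. *Theoretical Computer Science* 282, 2002.

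[4] M. Kwiatkowska, G. Norman, R. Segala, J. Sproston. Verifying quantitative properties of continuous probabilistic timed automata. *CONCUR*, 2000.

[5] C. Baier, B. Haverkort, H. Hermanns, J.-P. Katoen. Model-checking algorithms for continuous-time Markov chains. *IEEE Transactions on Software Engineering* 29, 2003.

[6] T. Chen, M. Diciolla, M. Kwiatkowska, A. Mereacre. Time-bounded verification of CTMCs against real-time specifications. *FORMATS*, 2011.

[7] D. Beauquier, A. Rabinovich, A. Slissenko. A logic of probability with decidable model-checking. *CSL*, LNCS 2471, 2002.

[8] R. Lanotte, D. Beauquier. A decidable probability logic for timed probabilistic systems. arXiv:cs/0411100, 2004. Journal version in *Fundamenta Informaticae*, 2009.

[9] J. Ouaknine, A. Rabinovich, J. Worrell. Time-bounded verification. *CONCUR*, 2009.

[10] A. Bès. Expansions of MSO by cardinality relations. arXiv:1310.8182, 2013.

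[11] T. Colcombet, L. Daviaud. Approximate comparison of functions computed by distance automata. *Theory of Computing Systems* 58(4), 2016.

[12] J. Dreier, R. Ganian, T. Hamm. Approximate evaluation of quantitative second order queries. arXiv:2305.02056, 2023.

[13] S. Gao, J. Avigad, E. Clarke. Delta-decidability over the reals. *LICS*, 2012.

[14] J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.

[15] E. Szemerédi. Regular partitions of graphs. *Problèmes combinatoires et théorie des graphes*, CNRS, 1978.

[16] I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72, 1990.

[17] R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 1969.

[18] P. Bouyer, V. Forejt. Reachability in stochastic timed games. *ICALP*, 2009.

[19] M. Bojańczyk, C. David, A. Muscholl, T. Schwentick, L. Segoufin. Two-variable logic on data words. *ACM Transactions on Computational Logic* 12, 2011.

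[20] A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989. See also O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.
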